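# The Repeated-Task Canadian Traveler Problem Is PSPACE-Complete One Edge Beyond Disjoint Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated-task Canadian Traveler Problem, $n$ agents cross a graph with independently blocked edges, one after another, and share what they see. On disjoint-path graphs, an optimal policy can be found by sorting the paths. We show that there is little room to extend this result. For every fixed $n\ge2$, attaching the target to such a graph by one extra, always traversable edge makes the problem PSPACE-complete, although nothing changes for a single agent. On disjoint-path graphs themselves, the problem is PSPACE-complete whenever the trips do not all run in the same direction, and in particular for one round trip. Both results concern exact optimization with numbers given in binary. We also treat directed acyclic graphs in which an agent sees all arcs incident to its vertex. There, following an optimal single agent gives a polynomial-time $n$-approximation, and every smaller constant factor is NP-hard.

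## Introduction

An agent in the Canadian Traveler Problem (CTP) (Papadimitriou and Yannakakis 1991) has a road map and knows the probability that each road is blocked. It learns the actual status of a road only on reaching one of its ends, and it wants to reach its target at least expected cost. The problem is PSPACE-complete (Fried et al. 2013). Polynomial algorithms are known for directed acyclic graphs (Nikolova and Karger 2008) and for disjoint-path graphs (Bnaya, Felner, and Shimony 2009).

The repeated-task version was introduced by (Bnaya et al. 2011; 2015). It models a fleet whose vehicles leave in turn and report what they find. These authors extended the disjoint-path algorithm to any number of agents and derived heuristics for other graphs from it. They remarked that other topologies resist analysis, and that several agents might be harder to plan for than one. The earlier hardness results known to us do not settle this, because they already hold for one agent. On disjoint paths they give NP-hardness, and they need either remote sensing or dependent edges (see Fried et al. 2013).

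In this paper we show that repetition itself creates hardness. We use independent edges, ordinary sensing, and graphs on which the single-agent problem is polynomial. For every fixed $n\ge 2$ we prove the following.

- Exact optimization is PSPACE-complete on disjoint-path graphs with one pendant edge leading to the target (Theorem 2).
- On disjoint-path graphs, it is PSPACE-complete for every sequence of trip directions other than the two constant ones (Theorem 3). Sending two trucks to a customer is thus a sorting problem, while sending one truck there and back is PSPACE-complete.
- On directed acyclic graphs, with entering and leaving arcs both visible, the best polynomial-time approximation factor is exactly $n$ unless P = NP (Theorem 4).

## Variants of Repeated-Task CTP

An instance consists of a graph $G=(V,E)$ with terminals $s$ and $t$, and a nonnegative cost and a blocking probability for each edge. All numbers are rationals written in binary. Graphs are undirected unless stated otherwise. Before travel begins, each edge independently becomes *blocked* or *open*, and it stays so. An edge with blocking probability zero is *certain*. We assume that certain edges connect $s$ to $t$.

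In CTP-REP($n$), $n$ agents make *trips* from $s$ to $t$, one at a time. The active agent sees the edges incident to its vertex and knows all earlier observations. A trip ends, with no further observation, as soon as the agent reaches its destination. We write OPT for the least expected total cost. The decision problem asks whether OPT is at most a given threshold.

**Tailed graphs.** A *disjoint-path graph* is a union of internally disjoint paths between two vertices, its *hubs*. Normally the hubs are $s$ and $t$. In a *tailed* disjoint-path graph, the hubs are $s$ and $t'$, and $t$ is a new vertex joined to $t'$ by one certain edge. For a single agent the tail only adds a constant to the cost.

**Itineraries.** An *itinerary* specifies, for each of the $n$ trips, whether it runs from $s$ to $t$ or from $t$ to $s$. It is *mixed* if both directions occur. A single agent who must visit $t$ and return to $s$ has a mixed itinerary with $n=2$.

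### Membership in PSPACE

A *belief state* $b$ records the trip number, the position of the active agent, and the observed statuses. Let $c^*(b)$ be the least expected remaining cost. These states form a finite decision process, and there is a deterministic policy that is optimal from every belief state and never repeats one. By an *optimal policy* we always mean such a policy.

An optimal policy makes at most $|V|$ moves before it visits a new vertex or ends a trip. It therefore makes at most $(|V|+n)|V|$ moves in all. We can evaluate the Bellman recursion to this depth by depth-first search. Every finite value that arises is a conditional expected cost of a deterministic policy, so its denominator divides the product of the denominators in the input. Hence, for fixed $n$, all the variants above are in PSPACE.

## A Probing Game

Our reductions for disjoint paths pass through the following game.

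**Definition 1** *A* probing game *has positive integers $T,\Lambda$ and $K$ items. Item $i$ has a positive integer weight $w_i$ and a fee $f_i\in\{0,1\}$. Each item is independently* live *with probability $1/5$, and otherwise* dead. *The player adaptively inspects distinct items and may stop at any time. Every inspected live item is irrevocably added to a set $S$. The final loss is*
$$L(S)=\Lambda\,(w(S)-T)^2+f(S),$$
*where $w(S)$ and $f(S)$ are the total weight and fee of $S$. The* value *of the game is the least expected loss.*

Reaching an exact sum with adaptively chosen random items was shown to be PSPACE-hard by (Dean, Goemans, and Vondrák 2005). We use that idea, together with the usual digit encoding for subset sum. In our game a failed inspection leaves no trace in $S$, so we give a separate proof.

Let $\Phi$ be a quantified Boolean formula with variables $x_1,\dots,x_\ell$, quantified in this order, and $m$ clauses of three literals each. Deciding whether $\Phi$ is true is PSPACE-complete (Stockmeyer and Meyer 1973). Let $u$ be the number of universal variables, and put
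$$\alpha=(9/25)^u,\qquad \gamma=(4/25)^u,\qquad M=16\ell+12 .$$
Since $(4/5)^4<1/2$ and $\gamma\ge 8^{-\ell}$, we have $\ell(4/5)^M\le\gamma/8$.

For integers $B$ and $R$ chosen below, define
$$D_c=B^{c-1}\ \ (1\le c\le m),\qquad U_0=0,\qquad U_j=B^{m+j-1}\ \ (1\le j\le \ell),\qquad T=B^{m+\ell}.$$
Let $N_c(j,\beta)$ be the number of literals of clause $c$ that are falsified by $x_j=\beta$. The items are listed in Table 1.

| type | weight | fee | copies |
|---|---|---|---|
| literal $(j,\beta)$, $\beta\in\{0,1\}$ | $U_j-U_{j-1}+\sum_c N_c(j,\beta)D_c$ | 0 | $1$ if $x_j$ is universal, else $M$ |
| slack $c$ | $D_c$ | 0 | $3R$ |
| quit $j$, $0\le j\le\ell$ | $T-U_j-3\sum_cD_c$ | 1 | $R$ |
| win | $T-U_\ell-2\sum_cD_c$ | 0 | $R$ |

*Table 1: The items of the game for $\Phi$.*

Let $K_0$ be the number of literal items, so that $K=K_0+(3m+\ell+2)R$. Set $\Lambda=5^{K_0}$ and $B=4K$. All weights are then positive. Finally, let $R$ be the least positive integer with
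$$(3m+1)(4/5)^R(\Lambda T^2+1)\le\gamma/8. \tag{1}$$
Since $\log(\Lambda T^2)=O(K_0+(m+\ell)\log K)$, this $R$ is polynomial in $m+\ell$. The game can thus be built in polynomial time.

A set of literal items is a *prefix of length $j$* if it has exactly one item for each of $x_1,\dots,x_j$ and no others. A prefix assigns values to these variables.

**Lemma 1** *If $w(S)=T$, the literal items of $S$ form a prefix. If $L(S)=0$, this prefix has length $\ell$ and satisfies every clause. Conversely, every prefix can be completed to weight $T$ by one quit item and at most three slack items per clause. A satisfying prefix of length $\ell$ can be completed with a win item in place of the quit item.*

**Proof:** Expand $w(S)-T$ in the powers $D_c$, $U_1,\dots,U_\ell$ and $T$, using Table 1. Each coefficient has absolute value at most $3K+1<B$. If $w(S)=T$, all coefficients vanish, since otherwise the lowest nonzero one would be divisible by $B$.

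The coefficient of $T$ shows that $S$ contains exactly one quit or win item. Let $j$ be its index, with $j=\ell$ for a win item. Let $n_k$ count the literal items of $x_k$ in $S$, and put $n_{\ell+1}=0$. The coefficient of $U_k$ gives $n_k-n_{k+1}=\mathbf 1[k=j]$ for $1\le k\le \ell$. So the literal items form a prefix of length $j$.

If also $f(S)=0$, the item is a win item. The coefficient of $D_c$ then shows that at most two literals of clause $c$ are false.

For the converse, use slack items to raise each clause's count of false literals to three for a quit item, or to two for a win item. □

**Lemma 2** *If $\Phi$ is true, the value of the game is at most $1-\alpha+\gamma/4$. If $\Phi$ is false, it is at least $1-\alpha+\gamma$.*

**Proof:** Let $A$ be the event that every universal variable has a live literal item. Then $\Pr[A]=\alpha$.

**(1:) $\Phi$ is true.** The player treats the variables in order. For a universal variable she inspects its two items until one is live. For an existential variable she takes the value prescribed by a winning strategy for $\Phi$, and inspects its copies until one is live. If she finds no live item, she stops extending the prefix. She obtains a satisfying prefix of length $\ell$ with probability at least $\alpha-\ell(4/5)^M\ge\alpha-\gamma/8$.

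She then completes her prefix as in Lemma 1, with a win item if possible. She needs at most $3m+1$ items, and looks for each in a separate group of $R$ copies. If some group has no live item, she stops with $0\le w(S)\le T$ and loses at most $\Lambda T^2+1$. By (1), this adds at most $\gamma/8$ to her expected loss, which is therefore at most $1-\alpha+\gamma/4$.

**(2:) $\Phi$ is false.** Fix a deterministic strategy. While the literal items of $S$ form a prefix of length $j$, call the inspection of a literal item *out of turn* unless the item belongs to $x_{j+1}$.

Condition on any history that leads to the first such inspection. With probability at least $5^{-K_0}=1/\Lambda$, this item is live and all other uninspected literal items are dead. The literal items of the final set then do not form a prefix, and the loss is at least $\Lambda$. So the conditional expected loss is at least 1.

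Let $A_0$ be the event that no inspection is out of turn and the loss is zero. Losses are nonnegative integers, so the expected loss is at least $1-\Pr[A_0]$. By Lemma 1, $A_0\subseteq A$. It remains to find an event of probability $\gamma$ in $A\setminus A_0$.

Fix a strategy for the universal player that falsifies $\Phi$, defined on all prefixes. Let $x_j$ be universal. If the play reaches a prefix of length $j-1$ before any out-of-turn inspection, let $\beta_j$ be this strategy's reply to that prefix. Otherwise let $\beta_j=0$. Let $F_j$ be the event that item $(j,\beta_j)$ is live and item $(j,1-\beta_j)$ is dead.

The value $\beta_j$ and all earlier events $F_{j'}$ are determined without looking at the literal items of $x_j,\dots,x_\ell$. So $F_j$ has probability $4/25$ given the earlier events, and $\Pr[\bigcap_jF_j]=\gamma$. This intersection lies in $A$. It is disjoint from $A_0$, because on it any prefix of length $\ell$ built in turn follows the falsifying strategy. Thus $\Pr[A_0]\le\alpha-\gamma$. □

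## Hardness Results on Disjoint Paths

We first recall the algorithm whose limits we study. For a path $I_i$, let $W_i$ be its total cost and $Q_i>0$ the probability that it is open. Let $BC_i$ be the cost of walking from $s$ to its first blocked edge and back, or zero if the path is open.

**Theorem 1 (Bnaya et al. 2011)** *On a disjoint-path graph, the following policy is optimal for CTP-REP($n$). The first agent tries the paths in nondecreasing order of $nW_i+E[BC_i]/Q_i$, turning back only at a blocked edge. All other agents use the path on which it succeeds.*

In this setting every path is explored from one end. A tail, or a reversed trip, lets one agent inspect paths from one end on behalf of an agent who will enter them from the other. We show that choosing these inspections is as hard as the probing game.

### Paths with two uncertain edges

**Definition 2** *Let $n\ge2$ and $1\le r\le n-1$. Let $0<q_i\le1/n$ and $0<b_i\le1$ for $i=1,\dots,K$. Put*
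$$W=4n,\qquad \theta=r-\tfrac12,\qquad a_i=\frac{\theta q_i}{2(1-q_i)} .$$
*The graph $H$ has hubs $g$ and $h$, joined by a certain* safe edge *of cost $W+1$ and by the paths $I_i=(g,g_i,v_i,h_i,h)$ of Table 2.*

| edge | cost | probability of being open |
|---|---|---|
| $(g,g_i)$ | $b_i$ | $1$ |
| *gate* $(g_i,v_i)$ | $W/2-b_i$ | $1/5$ |
| *bridge* $(v_i,h_i)$ | $W/2-a_i$ | $q_i$ |
| $(h_i,h)$ | $a_i$ | $1$ |

*Table 2: The path $I_i$. Its total cost is $W$, and $0<a_i\le1$.*

We use $H$ in two ways.

- **Tailed case.** Take $s=h$ and $r=n-1$, and join $g$ to a new target $t$ by a certain edge of cost zero.
- **Mixed case.** Given a mixed itinerary, let $g$ be the origin of its first trip and $h$ the other terminal. Choose $r$ so that trip $n-r+1$ is the first trip that starts at $h$.

In both cases we call the first $n-r$ trips *early*, and trip $n-r+1$ the *pivot* trip. Below, $k$ denotes the number of unfinished trips, including the current one. If the active agent is at the origin of its trip in belief state $b$, then
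$$kW\le c^*(b)\le k(W+1). \tag{2}$$

**Lemma 3** *Let $b$ be a belief state with the active agent at a hub. Condition on any status of the gate and bridge of $I_i$ that is consistent with $b$ and blocks $I_i$. Then every policy starting at $b$, even one that is told this status, pays at least $c^*(b)$ in expectation on edges outside $I_i$.*

**Proof:** Every excursion into the blocked path returns to the hub where it began. Simulate the policy with the status of $I_i$ fixed as given, and omit these excursions. This is a valid policy from $b$, whatever the true status of $I_i$. By independence, its expected cost is the quantity in the statement. □

**Lemma 4** *Under an optimal policy, the bridge of $I_i$ can first be observed only at $h_i$, after a move from $h$. In the tailed case, an agent that has reached $g$ does not afterwards cross a gate or the safe edge.*

**Proof:** Consider the tailed case. An agent at $g$ or at some $g_i$ can go to $t$ and let the others take the safe edge. This costs at most $1+(k-1)(W+1)\le (k-1)W+n$. Crossing a gate or the safe edge leads to a remaining cost of at least $(k-1)W+2n-1$, which is larger. This proves the second claim. It also shows that the first visit to $v_i$ is not made from $g_i$, which gives the first claim.

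In the mixed case, suppose that the agent is at $g_i$, the gate is open, and the bridge is unobserved. The agent came from $g$, so $g$ is the origin of its trip. Let $c^*$ be the optimal remaining cost with the same knowledge and the agent at $g$. Going back to $g$ and continuing optimally costs at most $1+c^*$.

Suppose instead that it crosses the gate. If the bridge is blocked, it pays at least $W-b_i\ge W-1$ to be back at $g$, and then at least $c^*$ in expectation by Lemma 3. If the bridge is open, the remaining cost is at least $kW-b_i\ge c^*-n-1$, by (2). Since $q_i\le1/2$, crossing has expected cost at least
$$c^*+\tfrac12(W-1)-\tfrac12(n+1)\ge c^*+2 .$$
So an optimal policy does not cross. □

**Lemma 5** *Suppose an optimal policy moves from $h$ to $h_i$ while the bridge of $I_i$ is unobserved. Then the current trip is the pivot trip, and the gate of $I_i$ was seen to be open during an early trip.*

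**Proof:** Let $c^*$ be the optimal remaining cost before the move, and let $Q\le q_i$ be the conditional probability that $I_i$ is open. If $I_i$ is blocked, the agent pays at least $2a_i$ on $I_i$. Lemma 3 gives
$$c^*\ge(1-Q)(2a_i+c^*)+Q\,kW .$$
Together with (2), this yields
$$kQ\ \ge\ 2a_i(1-Q). \tag{3}$$
The right side is at least $2a_i(1-q_i)=\theta q_i$. Hence $k\ge\theta$, that is, $k\ge r$. On the other hand, $k\le r+1$ in the tailed case. In the mixed case $k\le r$, because early trips end on reaching $h$.

If the gate is not known to be open, then $kQ\le(r+1)q_i/5<\theta q_i$, a contradiction. So the gate is known to be open. As $v_i$ has not been visited, the gate was seen by an agent who went from $g$ to $g_i$.

That did not happen in the current trip. In the mixed case this trip would have ended at $g$, and in the tailed case Lemma 4 excludes a return from $g$ to $h$. In particular, the current trip is not the first. So $k=r$ in both cases, and the gate was seen during an early trip. □

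Now identify item $i$ with path $I_i$, and call the item live if the gate is open. Inspecting the item means walking from $g$ to $g_i$ and back. An inspection strategy $\sigma$ produces a random set $S$, as in Definition 1.

**Lemma 6** *In both cases,*
$$\mathrm{OPT}=n(W+1)-\frac12+\min_\sigma E\Big[\,10\sum_{i\in S}b_i+\frac12\prod_{i\in S}(1-q_i)\Big].$$

**Proof:** Take an optimal policy. By Lemmas 4 and 5, the early trips observe no bridge. So each of them uses the safe edge, and their first visits to the vertices $g_i$ form an inspection strategy $\sigma$. An inspection of item $i$ costs $2b_i$. The decision to inspect is independent of the gate, so $\Pr[i\text{ is inspected}]=5\Pr[i\in S]$. The early trips therefore have expected cost at least
$$(n-r)(W+1)+E\Big[10\sum_{i\in S}b_i\Big]. \tag{4}$$

Condition on the history of the early trips. Let $Y_i$ indicate that $h_i$ is ever visited, let $O_i$ indicate that bridge $i$ is open, and put $Z=\sum_iY_iO_i$. By Lemmas 4 and 5, $Y_i=0$ for $i\notin S$.

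Each of the last $r$ trips traverses a whole open path between the hubs, and if $Z=0$ this path is the safe edge. In addition, a visit to $h_i$ that finds the bridge blocked costs $2a_i$. These trips thus cost at least
$$r(W+1)-r\,\mathbf 1[Z\ge1]+\sum_i2a_iY_i(1-O_i).$$

We charge failed visits to successful ones, as in the analysis of Pandora's box by (Kleinberg, Waggoner, and Weyl 2016). By Lemma 4, $Y_i$ is independent of $O_i$. Hence
$$E[2a_iY_i(1-O_i)]=\theta q_iE[Y_i]=\theta E[Y_iO_i].$$
Since $E[Z]\ge\Pr[Z\ge1]$ and $r-\theta=1/2$, the conditional expected cost of the last $r$ trips is at least
$$r(W+1)-\tfrac12\Pr[Z\ge1]\ \ge\ r(W+1)-\tfrac12\Big(1-\prod_{i\in S}(1-q_i)\Big). \tag{5}$$
Adding (4) to the expectation of (5) proves the lower bound.

For the upper bound, let the first agent carry out any given $\sigma$ when it is at $g$, and let all early trips use the safe edge. The pivot agent tries the paths of $S$ until one is open, and takes the safe edge if none is. Later trips use the same route, in the required direction. Then $Z\le1$, and $Z=1$ exactly when some bridge in $S$ is open. So (4) and (5) hold with equality. □

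### Encoding the game

The objective in Lemma 6 is a linear term plus a product. Expressions of this kind have been used to prove NP-hardness of other search and stopping problems (Agrawal, Sethuraman, and Zhang 2020; Fu, Li, and Liu 2023). We choose the inspection costs to cancel the first-order part of the product, leaving the loss of the probing game at second order.

**Lemma 7** *Fix $n\ge2$, and fix either the tailed case or a mixed itinerary. Given $\Phi$, one can compute in polynomial time a graph $H$ and a rational $\tau$, with $n-1<\tau-nW\le n$, such that $\mathrm{OPT}<\tau$ if $\Phi$ is true and $\mathrm{OPT}>\tau$ if $\Phi$ is false.*

**Proof:** Take the game of Table 1, and put
$$\Omega=T+\sum_iw_i,\qquad \delta=\frac{\gamma}{n\Lambda\Omega^3},\qquad q_i=\delta w_i,$$
$$b_i=\frac1{20}\Big[\delta w_i+\frac{\delta^2}{2}\Big(w_i^2-2Tw_i+\frac{f_i}{\Lambda}\Big)\Big].$$
These numbers have polynomially many bits. As $\delta\Omega\le1/n$, we have $0<q_i\le1/n$ and $0<b_i\le1$.

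For any set $S$, the Bonferroni inequalities give
$$\prod_{i\in S}(1-q_i)=1-\delta w(S)+\frac{\delta^2}{2}\Big(w(S)^2-\sum_{i\in S}w_i^2\Big)-\rho(S),\qquad 0\le\rho(S)\le\frac{(\delta\Omega)^3}{6}.$$
Substituting the values of $b_i$, we obtain
$$10\sum_{i\in S}b_i+\frac12\prod_{i\in S}(1-q_i)=\frac12-\frac{\delta^2T^2}{4}+\frac{\delta^2}{4\Lambda}\Big(L(S)-\frac{2\Lambda\rho(S)}{\delta^2}\Big).$$
The error term satisfies $0\le2\Lambda\rho(S)/\delta^2\le\Lambda\delta\Omega^3/3\le\gamma/6$. By Lemma 6,
$$\mathrm{OPT}=n(W+1)-\frac{\delta^2T^2}{4}+\frac{\delta^2}{4\Lambda}\,(\mathrm{val}-\xi)$$
for some $\xi\in[0,\gamma/6]$, where val is the value of the game. Define
$$\tau=n(W+1)-\frac{\delta^2T^2}{4}+\frac{\delta^2}{4\Lambda}\Big(1-\alpha+\frac\gamma2\Big).$$
Lemma 2 gives the two strict inequalities. The bounds on $\tau$ follow from $\delta T<1$ and $0<1-\alpha+\gamma/2\le1$. □

**Theorem 2** *For every fixed $n\ge2$, CTP-REP($n$) is PSPACE-complete on tailed disjoint-path graphs, even if each path between the hubs has at most four edges. On these graphs it is also PSPACE-hard to decide whether a given first move is optimal.*

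**Proof:** The first claim follows from Lemma 7 and membership in PSPACE.

For the second, we offer the first agent an alternative priced at the threshold, as with the default edge of (Fried et al. 2013). Let $c$ be the optimal cost of the instance of Lemma 7, and put $a_0=(\tau-nW)/2$. Add a path $I_0=(h,h_0,v_0,g)$ with edge costs $a_0$, $W/2-a_0$ and $W/2$. Its middle edge is open with probability $1/2$, and its other edges are certain.

The proof of (3) applies to the enlarged graph. For $i\ge1$ it excludes a first move to $h_i$, as before. For $I_0$ it gives $k\ge2a_0>n-1$, so only the first agent can move to $h_0$ while the middle edge is unobserved. The argument for the tailed case of Lemma 4 also applies, and it excludes moving from $g$ to $v_0$ as well.

Hence, after a first move along the safe edge, an optimal continuation never enters $I_0$, and the total expected cost is $c$. After a first move to $h_0$, the best total cost is $nW$ if $I_0$ is open. If $I_0$ is blocked, the best expected total is $2a_0+c$. The average of the two is $(\tau+c)/2$. So the safe edge is an optimal first move exactly when $c\le\tau$, that is, when $\Phi$ is true. □

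**Theorem 3** *Fix an itinerary. On disjoint-path graphs, the decision problem is in P if all trips have the same direction. Otherwise it is PSPACE-complete, even if each path has at most four edges.*

**Proof:** If all trips have the same direction, Theorem 1 gives an optimal policy, and its expected cost is a sum with one easily computed term per path. For a mixed itinerary, use Lemma 7 and membership in PSPACE. □

**Example 1** *Take the tailed case with $n=2$, $K=1$, $q_1=1/2$ and $b_1=1/100$. The rule of Theorem 1 sends both agents along the safe edge, for a total of 18. By Lemma 6, the optimum is 17.97. The first agent takes the safe edge and inspects the gate before leaving. If the gate is open, the second agent tries $I_1$, a path that the first agent never crossed.*

## Limits of Heuristics on Acyclic Graphs

Among the heuristics of (Bnaya et al. 2011), the simplest has an *inconsiderate* first agent, which minimizes only its own cost, and *followers*, which take the shortest route known after its trip. The others spend more effort on behalf of later agents. We show that on directed acyclic graphs no polynomial amount of such effort improves the worst-case factor, unless NP = RP.

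Arcs can be traversed only forwards, and we assume that every vertex has a path of certain arcs to $t$. The sensing rule is unchanged, so an agent sees the arcs entering and leaving its vertex. Entering arcs are of no use to a single agent, whose optimal cost $d(s)$ is given by
$$d(t)=0,\qquad d(v)=E\Big[\min_{(v,v')\text{ open}}\big(\mathrm{cost}(v,v')+d(v')\big)\Big].$$
This recursion can be evaluated in polynomial time (Nikolova and Karger 2008).

We use the following hardness result for set cover (Bellare et al. 1993). For every constant $C\ge1$, given a set system and an integer $k$, it is NP-hard to distinguish systems that have a cover by at most $k$ sets from systems that have no cover by at most $Ck$ sets. As in the reductions of (Fried et al. 2013), we build a cheap route that is too risky unless earlier observations cover all its parts.

**Theorem 4** *Fix $n\ge2$ and $0<\varepsilon<n-1$. Consider CTP-REP($n$) on directed acyclic graphs, with all incident arcs visible.*

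1. *An optimal inconsiderate agent with followers has expected cost at most $n\cdot\mathrm{OPT}$.*
2. *It is NP-hard to approximate OPT within a factor $n-\varepsilon$.*
3. *Unless NP = RP, no policy whose moves are computed in polynomial time from the instance and the history has expected cost at most $(n-\varepsilon)\mathrm{OPT}$ on all instances.*

**Proof:** Under any policy the first agent pays at least $d(s)$ in expectation. A follower pays no more than the agent it follows. This proves part 1.

For the other parts, take a set cover instance with $C=n$ and $m$ elements. We may assume that every element lies in some set and that $k$ is at most the number of sets. Let $\eta$ be a fixed power of $1/2$ with $4n^2\eta\le\varepsilon/2$. Put $\nu=\lceil\log_2(m/\eta)\rceil$ and $P=2n\eta^{-(m-1)}$. In the graph below, arcs are certain and have cost zero unless stated otherwise.

- **Toll road.** There is a vertex $x_{j,F}$ for each $1\le j\le k$ and each set $F$. For all sets $F,F'$, there are arcs $s\to x_{1,F}$ of cost 1, arcs $x_{j,F}\to x_{j+1,F'}$ for $j<k$, and arcs $x_{k,F}\to t$.
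- **Bypass.** There is an arc $s\to z$. For each element $e$ there is an arc $z\to y_e$, blocked with probability $\eta$.
- **Ramps.** For each $e$, each $j$ and each $F\ni e$, there are $\nu$ paths $y_e\to o\to x_{j,F}$, each with its own middle vertex $o$. The second arc of each ramp is blocked with probability $1/2$.
- **Rescue arcs.** Arcs of cost $P$ lead to $t$ from $z$ and from every middle vertex of a ramp.

This graph is acyclic and has a description of polynomial size.

*A small cover gives a cheap policy.* Suppose that $k$ sets, with repetitions allowed, cover all elements. The first agent visits them along the toll road and sees the ramps that enter its route. Except with probability $m2^{-\nu}\le\eta$, it sees an open ramp from every $y_e$. If it does not, everyone pays the toll. If it does, the second agent goes to $z$. When some arc $z\to y_e$ is open, all agents after the first travel for free. Otherwise the second agent pays $P$ and the rest pay the toll. Hence
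$$\mathrm{OPT}\le1+n\eta+\eta^m(P+n)\le1+4n\eta,\qquad\text{so}\qquad (n-\varepsilon)\mathrm{OPT}\le n-\varepsilon/2. \tag{6}$$

*A cheap policy finds a cover.* Fix any policy. Let $\mathcal C$ be the event that some agent moves to $z$, and that the sets visited before the first such move cover all elements. There are at most $(n-1)k$ of these sets. We claim that
$$\text{expected cost}\ \ge\ n\,(1-\Pr[\mathcal C]). \tag{7}$$

If no agent moves to $z$, the cost is $n$. Now condition on a history that ends with the first decision to move to $z$ and leaves some element $e$ uncovered. No uncertain arc leaving $z$, and no uncertain arc on a ramp from $y_e$, has been observed. With probability $\eta^{m-1}$, all arcs $z\to y_{e'}$ with $e'\ne e$ are blocked. The agent must then take the rescue arc at $z$ or enter an unobserved ramp. In either case it pays $P$ with probability at least $1/2$. The conditional expected cost is thus at least $\eta^{m-1}P/2=n$, which proves (7).

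If no $nk$ sets form a cover, then $\mathcal C$ is impossible and $\mathrm{OPT}\ge n$. With (6), this proves part 2.

Finally, suppose that a policy as in part 3 exists. When there is a cover by $k$ sets, (6) and (7) give $\Pr[\mathcal C]\ge\varepsilon/(2n)$. Sample the statuses of the arcs, run the policy, and accept if $\mathcal C$ occurs. A constant number of repetitions solves the gap problem with one-sided error, so NP = RP. □

## Discussion

The position of the extra edge in Theorem 2 matters. A certain pendant edge at the source adds the same cost to every trip, and Theorem 1 still applies. At the target, it allows an agent to work from the far ends of the paths before it retires. Theorem 2 therefore also shows that the tractability of disjoint-path graphs depends on the rule that an agent must stop when it first reaches $t$.

The reductions for Theorems 2 and 3 use numbers with polynomially many bits and produce exponentially small gaps. They do not rule out approximation schemes. Theorem 4 gives a tight approximation bound, but it uses directed arcs and the visibility of entering arcs. None of our results concerns agents whose moves may be interleaved.

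## Conclusions

The sorting rule for repeated-task CTP on disjoint paths has no exact polynomial-time extension to a pendant edge at the target, or to trips in both directions, unless P = PSPACE. On directed acyclic graphs with all incident arcs visible, the factor $n$ obtained by ignoring later agents is the best possible unless P = NP. In each case one trip can be planned in polynomial time, and two trips already give the hardness.

We have not determined the complexity of the repeated task when the extra edge joins two existing vertices of a disjoint-path graph. It would also be useful to know whether round trips on disjoint paths admit an approximation scheme.
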